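# Path Counts, Random Walks and the Kesten–Stigum Threshold in the Scale-Free Degree-Corrected Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Ragain [17] classifies the nodes of a directed degree-corrected stochastic block model (DCSBM) by their landing probabilities from a source, divided by the degree parameter θ. The concentration theorem behind the method is stated for random walks but proved by counting paths. The two differ in whether each step is divided by the out-degree of the node it leaves. The method is then tested on a web graph, the standard example of a network with hubs.

This paper asks whether the difference matters when the graph is sparse and θ has a power law with exponent τ. I determine (i) when any classifier at all can detect communities from path counts, (ii) whether longer paths or training data help, and (iii) how much of the degree has to be divided out at each step.

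Let λ be the correlation between the labels at the two ends of an edge, and let ρ be the branching factor. The Kesten–Stigum threshold is λ²ρ = 1. For bounded θ, spectral methods built on path counts are known to reach it. For power laws, path counts reach it only when τ ≥ 4:

| exponent | Kesten–Stigum threshold | threshold for path counts |
|---|---|---|
| τ ≥ 4 | ρ^{−1/2} | ρ^{−1/2} |
| 3 < τ < 4 | ρ^{−1/2} | ρ^{−(τ−3)/(τ−2)} |
| 2 < τ ≤ 3 | 0 | 1 |

In the last row every λ > 0 is detectable from the graph, yet no λ < 1 is detectable from path counts as the seeds become rare. For τ < 3, all the counts together are worth, up to a constant factor, the label of one nearest seed.

Dividing each step by the β-th power of the out-degree interpolates between path counts (β = 0) and the random walk (β = 1). For τ < 3, every linear discriminant fails when β < 3 − τ. At β = 3 − τ the threshold for long walks jumps from 1 to τ − 2, and above that point it is given by an explicit formula.

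## 2 Related Work

### Seed set expansion

Kloumann, Ugander and Kleinberg [13] introduced discriminant functions on landing probabilities for dense block models. Li, Chien and Milenkovic [14] refined the weights, and Chen, Zhang and Rohe [6] analyzed personalized PageRank in the DCSBM of Karrer and Newman [12]. Ali and Couillet [1] optimized an exponent of degree normalization for spectral clustering with bounded θ. All of these concern growing degrees.

### Path counts in sparse graphs

Gulikers, Lelarge and Massoulié [11] proved that non-backtracking paths reach the Kesten–Stigum threshold in the undirected DCSBM with no degree correction. Coste and Stephan [7] proved analogous spectral results for the adjacency matrix of a directed graph. Both results concern bounded expected degrees. Non-backtracking counts have the same local limit as the counts studied here, so Theorem 1 applies to them too. It shows that the absence of any need for correction depends on the tail of θ.

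### Branching processes

Mossel and Peres [16] showed that on regular trees the census of a deep generation is informative above the Kesten–Stigum threshold and uninformative below it. Lemma 2 is a relative of their coupling argument, and it uses the cluster description of labels found in [10].

Heavy tails are known to change the fluctuations of branching processes with finite mean [2, 15, 18]. In particular, the exponent in the middle row of the table matches the boundary between fluctuation regimes that Marks and Miłoś [15] found for branching Ornstein–Uhlenbeck particles. The positive half of Theorem 4 is an $L^p$ martingale argument in the manner of Biggins [5]. Doubly exponential growth under an infinite mean goes back to Davies [8].

To my knowledge, the impossibility results for arbitrary classifiers, the treatment of infinite mean, and the phase diagram in β are new.

## 3 Preliminaries and Notation

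### The model

Fix $\tau>2$, $d\ge2$ and $0<\lambda<1$, and put $\alpha=\tau-2$. Each of $n$ nodes independently has a uniform label $\sigma_x=\pm1$ and a parameter $\theta_x$ with density $(\tau-1)t^{-\tau}$ on $[1,\infty)$ and mean $\bar\theta$. As in [12], edge counts are Poisson. The numbers of edges $x\to y$ are independent with means
$$d\,\theta_x\theta_y(1+\lambda\sigma_x\sigma_y)/(n\bar\theta).$$
Each node is independently a *seed* with probability $\varepsilon$, and the labels of seeds are known.

Paths may repeat nodes. Let $D_y$ be the out-degree of $y$. For $\beta\in[0,1]$, a path gains a factor $H_y=D_y^{-\beta}$ whenever it leaves $y$. Let $P_x^{k,\pm}$ be the total weight of the $k$-step paths to $x$ from seeds labelled $\pm$. For $\beta=0$ these are path counts. For $\beta=1$ they are proportional to the landing probabilities of a walk started uniformly in either seed set.

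### The limiting tree

As $n\to\infty$, the in-neighborhood of a uniform node converges to the following tree with root $o$.

- Node $u$ has $\mathrm{Poi}(d\theta_u)$ children.
- The root has the original law of θ. Every other node has the size-biased law $\theta^*$, where $\Pr(\theta^*>t)=t^{-\alpha}$ for $t\ge1$.
- Given $\theta_u$, the out-degree $D_u$ is an independent $1+\mathrm{Poi}(d\theta_u)$ variable. The 1 is omitted at the root.
- Each edge is independently *open* with probability λ. A child copies its parent's label across an open edge and otherwise draws a fresh uniform label.

The branching factor is $\rho=d\,\mathbb E\theta^*$, which is infinite for $\tau\le3$. The *root cluster* is the set of nodes joined to $o$ by open edges.

Write $|u|$ for the generation of $u$, $u'$ for its parent, and $Z_\ell$ for the size of generation $\ell$. Put $\omega_o=1$ and $\omega_u=H_u\omega_{u'}$, so that $P^{k,\pm}=P_o^{k,\pm}$ is the sum of $\omega_u$ over the seeds of sign $\pm$ in generation $k$.

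Let $\mathcal F_\ell$ record the shape of the tree, the seed locations and any independent marks up to generation $\ell$, together with $\theta_u$ and $D_u$ for $|u|<\ell$. It contains no labels.

### Measures of success

The *advantage* of a classifier is $2\Pr(\text{correct})-1$. Let $\mathrm{Adv}(\varepsilon)$ be the best advantage for $\sigma_o$ given $\theta_o$, the degrees of $o$, and the whole sequence $(P^{k,+},P^{k,-})_{k\ge1}$ with $\beta=0$. It equals the total variation distance (TV) between the laws of these data under $\sigma_o=+$ and $\sigma_o=-$.

For a real score $f$, put
$$\Delta(f)=\sup_t\big|\Pr(f>t\mid\sigma_o=+)-\Pr(f>t\mid\sigma_o=-)\big|.$$
The threshold $t$ may depend on $\theta_o$ and the degrees of $o$. This covers the final division by θ or by the degree in [17].

### Tools

Constants $c,C$ depend only on $\tau,d,\lambda,\beta$ unless stated otherwise. Put $q(X)=\mathbb E\min(1,X^2)$. We use three published results.

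**(E)** (Esseen [9].) Let $Y_i$ be independent, with independent copies $Y_i'$. Then
$$\sup_t\Pr\Big(\big|\textstyle\sum_i Y_i-t\big|\le r\Big)\le C\Big(\textstyle\sum_i q\big((Y_i-Y_i')/r\big)\Big)^{-1/2}.$$
If each $Y_i$ vanishes with probability at least $c$, we may therefore replace $Y_i-Y_i'$ by $Y_i$.

**(V)** (von Bahr and Esseen [3].) For independent centered $Y_i$ and $1\le p\le2$, $\mathbb E|\sum Y_i|^p\le2\sum\mathbb E|Y_i|^p$. By subdivision, a centered compound Poisson sum with jump intensity ν has $p$-th absolute moment at most $C\int|x|^p\,d\nu$.

**(B)** (Biggins [4].) Consider a branching random walk with displacements $z_i$, where $m(p)=\mathbb E\sum_i e^{-pz_i}$ is finite for some $p>0$. Suppose $\mu(a)=\inf_{p\ge0}e^{pa}m(p)>1$. Then, almost surely on survival, generation $j$ has $\mu(a)^{j+o(j)}$ particles at positions at most $aj$.

## 4 Theoretical Results

For $\tau<3$, put $\kappa=\log\lambda/\log(\tau-2)>0$.

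**Theorem 1 (Threshold for path counts).** *Let $\lambda_*$ be the last column of the table in Section 1.*

*(a) If $\lambda<\lambda_*$, then $\mathrm{Adv}(\varepsilon)\to0$ as $\varepsilon\to0$. If $\lambda>\lambda_*$, then $\inf_{\varepsilon>0}\mathrm{Adv}(\varepsilon)>0$.*

*(b) If $\tau<3$, then for all $\varepsilon\le1/2$,*
$$c\,(\log1/\varepsilon)^{-\kappa}\le\mathrm{Adv}(\varepsilon)\le C\,(\log1/\varepsilon)^{-\kappa}.$$
*The lower bound is attained by copying the label of one nearest seed.*

The next theorem concerns the finite graph and allows paths far longer than typical distances. Counts are observed to polynomial relative precision.

**Theorem 2 (Long paths and training do not help).** *Let $\tau<3$ and $\beta=0$. There is $\delta>0$ for which the following holds whenever $1/n\le\varepsilon\le1/2$ and $K\le n^\delta$. Each count $P_y^{k,\pm}$, $1\le k\le K$, is reported after multiplication by its own factor $\exp(n^{-\delta}\xi)$, with independent standard normals ξ. A classifier receives:*

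- *the parameter $\theta_x$ and the reported counts of a uniform node $x$;*
- *the labels, parameters and reported counts of at most $n^\delta$ independent uniform training nodes;*
- *the number of seeds of each sign.*

*Then its advantage for $\sigma_x$ is at most $C(\log1/\varepsilon)^{-\kappa}$.*

At $\varepsilon=1/n$ there is exactly one seed with probability at least $1/e$. The advantage from a single source is therefore $O((\log n)^{-\kappa})$.

**Theorem 3 (Too little correction).** *Let $0\le\beta<3-\tau$. Let $f=\sum_{k=1}^K(w_k^+P^{k,+}+w_k^-P^{k,-})$, with any $K$ and any real weights. For $\varepsilon\le1/2$,*
$$\Delta(f)\le C(\log1/\varepsilon)^{-\kappa/3}.$$
*If $w_k^\pm=0$ for all $k\le j$, then also $\Delta(f)\le C\lambda^{j/3}$ for every ε.*

For the remaining values of β, let $N\sim\mathrm{Poi}(d\theta^*)$ and define
$$m(p)=\mathbb E\big[N^{1-\beta p};\,N\ge1\big],\qquad \bar p=\min\Big(2,\frac{\tau-2}{1-\beta}\Big),$$
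with $\bar p=2$ when $\beta=1$. If $\beta>3-\tau$, then $m(1)<\infty$ and $\bar p>1$.

**Theorem 4 (Enough correction).** *Let $\beta\in[0,1]$ with $\beta>3-\tau$. Put $F_k=P^{k,+}-P^{k,-}$ and*
$$\lambda_c(\beta)=\min_{1\le p\le\bar p}\frac{m(p)^{1/p}}{m(1)}.$$
*If $\lambda>\lambda_c(\beta)$, there is $c>0$ such that $\liminf_k\Delta(F_k)\ge c$ for every $\varepsilon>0$. If $\lambda<\lambda_c(\beta)$, then $\Delta(F_k)\to0$ for every $\varepsilon>0$.*

The negative results share one idea. The root's label acts only through the root cluster, which holds an expected fraction $\lambda^\ell$ of generation $\ell$. With light tails, the rest of that generation averages out and exposes the cluster. With heavy tails, a few hubs outside the cluster hide it.

### 4.1 Path counts on the tree

For $a\ge1$, define the concave nondecreasing function
$$\psi(a)=\begin{cases}1&\alpha<1,\\ \log(ea)&\alpha=1,\\ a^{1-1/\min(\alpha,2)}&\alpha>1.\end{cases}$$
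The ratio $\psi(a)/a$ is decreasing.

**Lemma 1 (One more node).** *Let $T_a$ be a sum of $a\ge0$ independent copies of $\theta^*$. Then $\mathrm{TV}(T_a,T_{a+1})\le C\psi(a+1)/(a+1)$.*

*Proof:* We may assume $a\ge2$. Condition on all the summands except the largest, and let $y$ be the second largest. The largest then has a decreasing density on $[y,\infty)$ with maximum $\alpha/y$. Shifting it by $t$ costs at most $\alpha t/y$ in TV.

For $s\ge1$ we have $\Pr(y<s)\le(1+as^{-\alpha})e^{-(a-1)s^{-\alpha}}$. Hence
$$\mathbb E[1/y]=\int_1^\infty\Pr(y<s)s^{-2}\,ds\le Ca^{-1/\alpha}.$$
It follows that $\mathrm{TV}(T_a,T_{a+1})\le\mathbb E\min(1,C\theta^*a^{-1/\alpha})$, which gives the claim for $\alpha\le2$.

For $\alpha>2$, write the law of $\theta^*$ as a mixture with a uniform component on $[1,2]$. Except with probability $e^{-ca}$, at least $ca$ summands come from this component. Their sum has a unimodal density bounded by $Ca^{-1/2}$, so a shift by $\theta^*$ costs at most $Ca^{-1/2}\,\mathbb E\theta^*$. ∎

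Let $W_\ell^\pm$ be the sum of $\theta_u$ over the nodes of generation $\ell$ with label $\pm$.

**Lemma 2 (The census forgets the root).** *Given $\mathcal F_\ell$ with $\ell\ge1$ and $Z_\ell\ge1$, the laws of $(W_\ell^+,W_\ell^-)$ under $\sigma_o=+$ and $\sigma_o=-$ are within $C\lambda^\ell\psi(Z_\ell)$ in TV.*

*Proof:* Use the same open edges and fresh labels under both hypotheses, and condition on them. Let $R$ be the number of nodes of generation $\ell$ in the root cluster, and let $n_\pm$ count the other nodes of each sign. The two laws are those of $(T_{n_++R},T'_{n_-})$ and $(T_{n_+},T'_{n_-+R})$, with independent coordinates. By Lemma 1, their distance is at most
$$C\psi(Z_\ell)\,R\Big(\frac1{n_++1}+\frac1{n_-+1}\Big).$$

A given node lies in the root cluster with probability $\lambda^\ell$. Given that event, each of the other $Z_\ell-1$ nodes independently has a closed parent edge and label $+$ with probability $(1-\lambda)/2$. Since $\mathbb E[1/(1+\mathrm{Bin}(z-1,p))]\le1/(zp)$, we get $\mathbb E[R/(n_++1)]\le2\lambda^\ell/(1-\lambda)$. The same bound holds for $n_-$. ∎

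The numbers of $+$ and $-$ nodes in generation $\ell+1$ are independent Poisson variables whose means are linear in $(W_\ell^+,W_\ell^-)$. So all later path counts depend on the past only through this pair. For any $(\mathcal F_\ell)$-stopping time $L\ge1$, Lemma 2 therefore gives
$$\mathrm{Adv}(\varepsilon)\le C\,\mathbb E\big[\lambda^L\psi(Z_L);\,L<\infty,\ Z_L\ge1\big]+\Pr(\text{a seed in generations}\le L).\tag{1}$$

**Lemma 3 (Growth).** *Let $\alpha<1$. Mark each non-root node independently with probability $s\in(0,1)$, and let $L$ be the first generation containing a mark, with $\lambda^\infty=0$.*

*(a) Generation $\ell\ge1$ contains a mark with probability between $c\,s^{\alpha^{\ell-1}}$ and $C\,s^{\alpha^{\ell-1}}$.*

*(b) $\mathbb E\lambda^L\le C(\log1/s)^{-\kappa}$.*

*(c) $\Pr(\text{a seed in generations}\le L)\le C\varepsilon^\alpha/s$. For $B\ge1$, $\Pr(\sum_{|u|\le L}\theta_u>B)\le CB^{-\alpha^2}/s$.*

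*Proof:* On $[0,1]$, the function $h(s)=1-\mathbb Ee^{-d\theta^*s}$ lies between $cs^\alpha$ and $Cs^\alpha$. Its analogue $h_o$ for the root lies between $cs$ and $Cs$. The probability in (a) is $h_o(h^{\circ(\ell-1)}(s))$. Under iteration the constants are raised to the power $1+\alpha+\alpha^2+\cdots<\infty$, which proves (a).

By (a), $\mathbb E\lambda^L\le C\sum_\ell\lambda^\ell\exp(-\alpha^{\ell-1}\log1/s)$. Split the sum at the $\ell$ for which $\alpha^\ell\log(1/s)$ is of order one. There $\lambda^\ell$ is of order $(\log1/s)^{-\kappa}$. Later terms decay geometrically and earlier terms decay faster, which proves (b).

The non-root nodes of generations before $L$ precede the first mark in breadth-first order, so their expected number is at most $1/s$. Given $\mathcal F_{|u|}$, such a node $u$ has a seed child with probability $h(\varepsilon)$. The first probability in (c) is thus at most $\varepsilon+h_o(\varepsilon)+h(\varepsilon)/s$.

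For the second, select each node $u$ with probability $1-e^{-\theta_u/B}$. If the sum exceeds $B$, some node is selected with probability at least $1-1/e$. Each node is selected with probability $O(B^{-\alpha})$, so the same union bound applies with this in place of ε. ∎

**Proof of Theorem 1:** Take $L=\ell$ fixed in (1). The last term tends to 0 with ε, so
$$\limsup_{\varepsilon\to0}\mathrm{Adv}(\varepsilon)\le C\lambda^\ell\,\mathbb E[\psi(Z_\ell);Z_\ell\ge1].$$
We check that the right side tends to 0 with $\ell$ when $\lambda<\lambda_*$.

- For $\alpha<1$, we have $\psi=1$.
- For $\alpha>1$, Jensen's inequality bounds the right side by $C(\lambda\rho^{1-1/\min(\alpha,2)})^\ell=C(\lambda/\lambda_*)^\ell$.
- For $\alpha=1$, dominate the tree by one with parameter $\alpha'\in(\lambda,1)$. Lemma 3(a) with $s=1/z$ gives $\Pr(Z_\ell>z)\le Cz^{-\alpha'^{\,\ell-1}}$. The right side is then at most $C(\lambda/\alpha')^\ell$.

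The positive half of (a) is the case $\beta=0$ of Theorem 4, proved in Section 4.4. There $m(p)=\rho$ and $\bar p=\min(\alpha,2)$, so $\lambda_c(0)=\lambda_*$.

For the upper bound in (b), apply (1) and Lemma 3 with $s=\varepsilon^{\alpha/2}$. For the lower bound, let $T\ge1$ be the first generation containing a seed, and guess the label of a uniform seed in it. This rule uses only the counts $P^{k,\pm}$. By Lemma 3(a), its advantage is
$$\mathbb E\lambda^T\ge c\,\lambda^\ell\varepsilon^{\alpha^{\ell-1}}\quad\text{for every }\ell\ge1.$$
Take the least $\ell$ with $\alpha^{\ell-1}\log(1/\varepsilon)\le1$. ∎

### 4.2 Long paths in the finite graph

A long path can pass through the neighborhood of $x$ several times. We show that such paths are a negligible share of the total. The argument needs no description of the core of the graph.

**Proof of Theorem 2:** Let $\gamma\le1/100$ be a small constant depending on τ. Put $\delta=\gamma$, $B=n^\gamma$ and $s=\max(\varepsilon^{\alpha/2},B^{-\alpha^2/2})$. Call a probability *negligible* if it is $O(\varepsilon^{\alpha/2}+n^{-c})$. Both negligible terms and the bound of Lemma 3(b) are $O((\log1/\varepsilon)^{-\kappa})$.

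Mark each node with probability $s$. The *type* of a node consists of its parameter, label, mark and seed status. Explore backwards from $x$, one generation at a time, revealing all edges into the current generation. Stop at the first generation $L\ge1$ with a mark, or at extinction.

Let $U=U_x$ be the set of nodes found. Let $\partial U$ be generation $L$, and call the rest of $U$ its *interior*. Call $x$ *good* if the revealed edges form a tree and $\sum_{u\in U}\theta_u\le B$.

*Step 1: an idealized experiment.* Compare the explored tree and the types outside it with the limiting tree stopped at $L$, accompanied by $n-|U|$ independent types. On good outcomes, the ratio of their densities is
$$\prod_{i=1}^{|U|-1}\Big(1-\frac in\Big)\cdot\exp\Big(-\sum_{u\text{ interior}}d\theta_ue_u\Big),\qquad e_u=\frac1{n\bar\theta}\sum_z\theta_z(1+\lambda\sigma_z\sigma_u)-1.$$
The parameter θ has a finite moment of order greater than one. By (V), all $e_u$ are $O(n^{-c})$ except with probability $O(n^{-c})$, where $c$ does not depend on γ. For small γ, this and Lemma 3(c) couple the two laws with negligible error. They also show that $x$ is good and $U$ has no seed, except with negligible probability.

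The unrevealed edges are still independent and Poisson. Call an edge from outside $U$ into $\partial U$ an *entry edge*. Except with negligible probability:

- no edge runs from $U$ into $\partial U$, other than tree edges;
- there are at most $B^2$ entry edges;
- no training node lies in $U$.

Let $G_0$ be the graph with $U$ deleted. For seeds of a given sign, let $a_y(k)$ count the $k$-step paths in $G_0$ from those seeds to $y$. Set $a_y=0$ for $y\in U$. Let $z_1,\dots,z_M$ be the tails of the entry edges. In the idealized experiment, the counts of a training node $y$ are replaced by $a_y(k)$, and those of $x$ by $\sum_ja_{z_j}(k-L-1)$.

Given the types, the tree and $G_0$, the number of entry edges from $z$ is Poisson with mean
$$d\theta_z\big[(1+\lambda\sigma_z)W_L^++(1-\lambda\sigma_z)W_L^-\big]/(n\bar\theta).$$
So under the coupling, the idealized data depend on the explored tree only through $\mathcal F_L$ and $(W_L^+,W_L^-)$. Lemmas 2 and 3(b) give the claimed bound for this experiment. It remains to compare true and idealized counts.

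*Step 2: paths to an independent node avoid $U$.* Let $\pi(w)$ be the probability that $x$ is good and $w\in U_x$, given the whole graph and all types.

Explore from $x$, and then from an independent uniform node $x'$. The chance that $x'\in U_x$ is at most $B/n$. While the second exploration has total parameter at most $B$, edges from $U_x$ into it have total rate $O(B^2/n)$. So the probability that both nodes are good and $U_x\cap U_{x'}\ne\emptyset$ is $O(B^2/n)$. This gives $\mathbb E\sum_w\pi(w)^2=O(B^3/n)$, and hence $\mathbb E\max_w\pi(w)=O(n^{-2/5})$.

Let $y$ be drawn uniformly, or proportionally to θ, independently of $x$ and the edges. A path of length $k\le K$ has at most $K+1$ nodes. So the expected fraction of $k$-step paths from the seeds to $y$ that meet $U_x$, on the event that $x$ is good, is $O(Kn^{-2/5})$. By Markov's inequality, except with probability $O(K^2n^{-1/5})$, either $x$ is not good or
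$$0\le P_y^k-a_y(k)\le2n^{-1/5}a_y(k)\quad\text{for all }k\le K\text{ and both signs.}\tag{2}$$
A union bound gives (2) for all training nodes.

*Step 3: the tails of the entry edges.* Condition on everything except $z_1,\dots,z_M$. These are then independent, and each has bounded density with respect to the θ-biased law on all nodes.

Draw $J=\lceil n^{1/10}\rceil$ independent copies $z^{(i)}$ of the vector of tails. Let $G^{(i)}$ be the graph with those tails. It has the law of the original graph, with the same $U$ and $G_0$, and it is conditionally independent of each $z_j$. So (2) holds in every $G^{(i)}$ at every $y=z_j$, except with probability $O(JB^2K^2n^{-1/5})$, which is negligible.

Let $c_{j'j}(l)$ count the $l$-step paths that begin with entry edge $j'$, use no entry edge afterwards, and end at $z_j$. This number does not depend on where the first edge starts. For an array $b=(b_j(k))$, define
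$$(\Phi b)_j(k)=\sum_{j',\,k'}b_{j'}(k')\,c_{j'j}(k-k').$$
Write $a$ for the array $(a_{z_j}(k))$, and $a^{(i)}$ for the same array with the tails $z^{(i)}$. Then $(\Phi a^{(i)})_j(k)$ counts the paths from the seeds to $z_j$ in $G^{(i)}$ that use exactly one entry edge. By (2), $\Phi a^{(i)}\le2n^{-1/5}a$ entrywise.

By exchangeability, a given entry of $a$ exceeds the corresponding entries of all the $a^{(i)}$ with probability at most $1/J$. So $a\le\sum_ia^{(i)}$ for both signs, except with probability $O(KB^2/J)$. Since Φ is linear and monotone,
$$\Phi a\le2Jn^{-1/5}a\le4n^{-1/10}a.$$
The true counts at the tails are $\sum_{r\ge0}\Phi^ra$, which is therefore $(1+O(n^{-1/10}))a$.

Every path from a seed to $x$ ends with an entry edge followed by $L$ tree edges. So the true and idealized counts of $x$ also agree to relative error $O(n^{-1/10})$.

There are $O(n^{2\delta})$ reported numbers. The logarithm of each nonzero one moves by $O(n^{-1/10})$, against Gaussian noise of scale $n^{-\delta}$. The two experiments therefore differ by $O(n^{3\delta-1/10})$ in TV, apart from negligible events. ∎

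### 4.3 Too little correction

For $\beta>0$ the pair $(W_\ell^+,W_\ell^-)$ no longer determines the law of the later features. We use instead an inequality saying that the drift of a subtree's contribution is at most a constant times its fluctuation.

**Lemma 4 (Drift is bounded by fluctuation).** *Let $\alpha+\beta<1$. Given $\theta^*$, let $N\sim\mathrm{Poi}(d\theta^*)$ and $D\sim1+\mathrm{Poi}(d\theta^*)$ be independent. Let $X=D^{-\beta}(\xi_1+\dots+\xi_N)$, where the $\xi_i$ are i.i.d. and independent of the rest. Then*
$$|1-\mathbb Ee^{iX}|\le Cq(X),$$
*with $C$ independent of the law of the $\xi_i$.*

*Proof:* Since $1-\mathbb E\cos X\le2q(X)$, it suffices to bound $\mathbb E\sin X$. For fixed $\theta\ge1$, let $Y_\theta$ be $\theta^{-\beta}$ times a sum of $\mathrm{Poi}(d\theta)$ copies of ξ. Let $\nu_\theta$ be its jump intensity, and put
$$\varphi_\theta=\mathbb Ee^{iY_\theta},\qquad Q_\theta=\int\min(1,x^2)\,d\nu_\theta.$$

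We first show that
$$\min(1,Q_\theta)\le Cq(Y_\theta).\tag{3}$$
Put $a(t)=\int(1-\cos tx)\,d\nu_\theta$. For $t\in[0,1]$ we have $a(t)\le2Q_\theta$ and $1-e^{-a(t)}\le1-\mathbb E\cos tY_\theta\le2q(Y_\theta)$. Also $\int_0^1a(t)\,dt\ge Q_\theta/7$. Concavity of $1-e^{-a}$ then gives $(1-e^{-2Q_\theta})/14\le2q(Y_\theta)$, proving (3).

Let $\Lambda=2^{1/(1-\beta)}$. The intensity $\nu_{\Lambda\theta}$ is Λ times the image of $\nu_\theta$ under $x\mapsto\Lambda^{-\beta}x$. Because $\Lambda^{1-\beta}=2$, the linear terms cancel in the bound
$$\big|\Lambda(1-e^{ix\Lambda^{-\beta}})-2(1-e^{ix})\big|\le C\min(1,x^2).$$
Hence $|\varphi_{\Lambda\theta}-\varphi_\theta^2|\le\min(2,CQ_\theta)\le Cq(Y_\theta)$. Also $|\mathrm{Im}(\varphi_\theta^2)-2\,\mathrm{Im}\,\varphi_\theta|\le4q(Y_\theta)$. Therefore
$$2|\mathrm{Im}\,\varphi_\theta|\le|\mathrm{Im}\,\varphi_{\Lambda\theta}|+Cq(Y_\theta).$$
The density of $\Lambda\theta^*$ is at most $\Lambda^\alpha$ times that of $\theta^*$. The hypothesis $\alpha+\beta<1$ says exactly that $\Lambda^\alpha<2$. Averaging over $\theta^*$ and rearranging gives
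$$\mathbb E|\mathrm{Im}\,\varphi_{\theta^*}|\le Cq(Y_{\theta^*}).$$

Finally, $X=JY_{\theta^*}$ with $J=(\theta^*/D)^\beta$. Given $\theta^*$, the factor $J$ is independent of $Y_{\theta^*}$, has bounded second moment, and exceeds some $c>0$ with probability at least $1/2$. We have
$$|\sin(Jy)-J\sin y|\le C(1+J^2)\min(1,y^2).$$
So $|\mathbb E\sin X|\le Cq(Y_{\theta^*})\le Cq(X)$. ∎

**Proof of Theorem 3:** For the first claim, take $L$ from Lemma 3 with $s=\varepsilon^{\alpha/2}$. Discard the event, of probability $O(\varepsilon^{\alpha/2})$, that a seed occurs by generation $L$. For the second claim, take $L=j$.

Condition on $\mathcal F_L$. If generation $L$ is empty or $L=\infty$, then $f=0$. Otherwise
$$f=\sum_{|u|=L}\omega_{u'}X_u.$$
Given the labels of generation $L$, the $X_u$ are independent, and $X_u$ has the law of a variable $X^{\sigma_u}$ of the form in Lemma 4. Both $X^+$ and $X^-$ vanish with probability at least $\mathbb Ee^{-d\theta^*}$.

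Couple the two hypotheses as in Lemma 2. Then $f=f'+R^\pm$ under $\sigma_o=\pm$, where $R^\pm$ is the sum over the root cluster and $f'$ is the sum over the other nodes. Put $\Gamma=\lambda^{-2L/3}$ and
$$Q(r)=\sum_{|u|=L}\big(q(\omega_{u'}X^+/r)+q(\omega_{u'}X^-/r)\big).$$
This function is continuous and nonincreasing, and it tends to 0 as $r\to\infty$.

If $Q(0+)\le\Gamma$, then $R^+=R^-=0$ except with probability $\lambda^L\Gamma=\lambda^{L/3}$.

Otherwise choose $r$ with $Q(r)=\Gamma$. Apply Lemma 4 to each summand of $R^\pm$, and then average over the root cluster. This gives $|1-\mathbb Ee^{iyR^\pm}|\le C\lambda^L\Gamma$ for $|y|\le1/r$. By the truncation inequality,
$$\Pr(|R^\pm|>2r)\le r\int_{-1/r}^{1/r}|1-\mathbb Ee^{iyR^\pm}|\,dy\le C\lambda^{L/3}.$$

Now sum $q(\omega_{u'}X^{\sigma_u}/r)$ over those $u$ whose parent edge is closed. This is a sum of independent terms in $[0,1]$ with mean $(1-\lambda)\Gamma/2$. It exceeds half its mean except with probability $C/\Gamma$. All these nodes contribute to $f'$, so (E) gives
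$$\sup_t\Pr(|f'-t|\le2r)\le C\Gamma^{-1/2}=C\lambda^{L/3}.$$

In both cases, every threshold gives the same answer under the two hypotheses except with probability $C\lambda^{L/3}$. Average over $\mathcal F_L$, using Lemma 3(b) with $\lambda^{1/3}$ in place of λ. ∎

### 4.4 Enough correction

By size-biasing, $m(p)=\mathbb E[d\theta^*H^p]$, where $H$ is the step weight of a non-root node. Consequently
$$\mathbb E\sum_{|u|=j}\omega_u^p\,d\theta_u=d\bar\theta\,m(p)^j.\tag{4}$$

**Lemma 5 (Detection).** *Let the step weight $H$ be any function of the out-degree with values in $[0,1]$, and put $m(p)=\mathbb E[d\theta^*H^p]$. Suppose some $p\in(1,2]$ satisfies $\mathbb E(\theta^*H)^p<\infty$ and $m(p)^{1/p}<\lambda m(1)$. Then $\liminf_k\Delta(F_k)\ge c>0$, with $c$ independent of ε.*

*Proof:* The sequence
$$M_j=(\lambda m(1))^{-j}\sum_{|u|=j}\omega_u\sigma_u\,d\theta_u$$
is a martingale. Its increments are conditionally centered compound Poisson sums. By (V) and (4),
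$$\|M_{j+1}-M_j\|_p\le C\Big(\frac{m(p)^{1/p}}{\lambda m(1)}\Big)^j.$$
So $M_j$ converges in $L^1$ to a limit $M$ with $\mathbb E[M\mid\sigma_o]=d\bar\theta\sigma_o$.

Given the generations before $k$, the mean of $F_k$ is $\varepsilon\lambda\,\mathbb E[H]\,(\lambda m(1))^{k-1}M_{k-1}$. By (V) and (4) again, $F_k$ deviates from this mean by $O(m(p)^{k/p})$ in $L^p$. A deterministic multiple of $F_k$ therefore converges to $M$ in $L^1$.

The two conditional laws of $M$ are distinct and do not involve ε. Their distribution functions differ at some common continuity point, and we use that point as the threshold. ∎

**Proof of Theorem 4:** If $\lambda>\lambda_c(\beta)$, continuity gives $p\in(1,\bar p)$ with $m(p)^{1/p}<\lambda m(1)$. Since $\mathbb E[H^p\mid\theta]\le C\theta^{-\beta p}$ and $(1-\beta)p<\alpha$, Lemma 5 applies.

Now suppose $\lambda<\lambda_c(\beta)$. In the rest of the proof, constants may depend on ε.

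*Exponents below one do not affect the minimum.* Tilting the law of $N$ by $N^{1-\beta}$ increases the mean of $\log N$, so $-m'(1)/m(1)\ge\beta\,\mathbb E[\log N\mid N\ge1]$. Jensen's inequality gives $\log m(1)\ge\log\Pr(N\ge1)+(1-\beta)\mathbb E[\log N\mid N\ge1]$. As $d\ge2$, adding these gives
$$\log m(1)-\frac{m'(1)}{m(1)}\ge\log(1-e^{-2})+(1-3e^{-2})\log2>0.$$
Convexity of $\log m$ now implies $m(p)\ge m(1)^p$ for $p\le1$.

Fix $r$ with $\lambda m(1)<r<\lambda_c(\beta)m(1)$. Since $m(0)=\rho>1$, the convex, lower semicontinuous function $g(p)=\log m(p)-p\log r$ is positive, possibly infinite, on all of $[0,\bar p]$.

*Many nodes carry substantial weight.* We claim that, almost surely on survival,
$$V_j=\sum_{|u|=j}\min\big(1,(\omega_{u'}/r^j)^{\bar p}\big)\longrightarrow\infty.\tag{5}$$
Place node $u$ at position $-\log\omega_{u'}$. Below each child of the root, this is a branching random walk with transform $m(p)$. Put $b=\min(0,g'(\bar p))$ and define $a$ by $e^{-a}=re^b$. Then $\log\mu(a)=\inf_{p\ge0}(g(p)-pb)$.

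If $b=0$, this infimum equals $\min_{[0,\bar p]}g>0$. If $b<0$, it equals $g(\bar p)-\bar pb$. In both cases $\log\mu(a)+\bar pb>0$, and in particular $\mu(a)>1$. By (B), $V_j\ge\mu(a)^{j+o(j)}e^{\bar pbj}$, which proves (5).

*These nodes hide the root cluster.* Write $F_k=\sigma_oR_k+F_k'$, where $R_k\ge0$ is the contribution of the root cluster. By (4), $\mathbb ER_k\le C(\lambda m(1))^k$, so $R_k\le r^k$ with probability tending to one.

Each node $u$ of generation $k-1$ with a closed parent edge contributes $\omega_{u'}Y_u$ to $F_k'$. Here $Y_u$ is $H_u$ times the sum of $H_v\sigma_v$ over the seed children $v$ of $u$. The $Y_u$ are i.i.d., independent of all other contributions, and neither zero nor nonzero almost surely. In particular $q(tY)\ge c\min(1,t^2)$.

If $\beta<1$, the law of large numbers shows that $|Y|$ is of order $\theta^{1-\beta}$ for large θ. Hence $\Pr(|Y|>y)\ge cy^{-\alpha/(1-\beta)}$ for $y\ge1$. Together these bounds give
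$$q(tY)\ge c\min(1,t^{\bar p}).$$

The terms of $V_{k-1}$ are at most one, and parent edges are closed independently. So (5) implies that $\sum_{u\text{ closed}}q(\omega_{u'}Y/r^k)\to\infty$ in probability on survival. By (E), for any admissible thresholds $t$, the probability that $|F_k'-t|\le r^k$ and the tree survives tends to zero. On extinction, $R_k=0$ eventually. Thus
$$\Delta(F_k)\le\sup_t\Pr\big(R_k>0,\ |F_k'-t|\le R_k\big)\to0.\qquad∎$$

## 5 Consequences for DCSBM-Rank

Suppose that $\tau<3$ and that the discriminants of [17] are computed from path counts divided by θ. Theorem 2 then applies even when the weights are fitted with hindsight.

Indeed, linear and quadratic rules in $2K$ features have VC dimension $O(K^2)$. For $K\le n^{\delta/3}$, the best such rule on the training sample is within $O(n^{-c})$, in expected accuracy, of the best rule for the true labels of all $n$ nodes. So no linear or Fisherian discriminant on the reported counts has expected advantage above $C(\log1/\varepsilon)^{-\kappa}$.

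The correction has to be applied at every step of the path. The following corollary compares the ways of doing so.

**Corollary 5.**

*(a) The random walk has $\lambda_c(1)\le\sqrt{2/d}\,/(1-e^{-d})$ for every $\tau>2$.*

*(b) If $\tau<3$, then $\lambda_c(\beta)\to\tau-2$ as $\beta\downarrow3-\tau$, for every $d\ge2$.*

*(c) If $\tau<4$, then $\lambda_c(\beta)>\rho^{-1/2}$ for every $\beta\in[0,1]$ with $\beta>3-\tau$.*

*(d) Suppose $\lambda^2\rho>1$. Count only the paths that never leave a node of out-degree above $D_0$. For a large enough constant $D_0$, $\liminf_k\Delta(F_k)\ge c>0$ uniformly in ε.*

*Proof:* For (a), take $p=2$. We have $m(1)\ge1-e^{-d}$ and $m(2)\le2\,\mathbb E[1/(N+1)]\le2/d$.

For (b), we have $\Pr(N=i)\sim\alpha d^\alpha i^{-1-\alpha}$. Hence $m(p)\sim\alpha d^\alpha/(\beta p-1+\alpha)$ as the denominator tends to zero. Put $\eta=\beta-1+\alpha$, so that $\bar p-1=\eta/(1-\beta)$ for small η. Uniformly on $[1,\bar p]$,
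$$\frac{m(p)^{1/p}}{m(1)}\sim\frac{\eta}{\eta+\beta(p-1)}.$$
The right side is smallest at $p=\bar p$, where it equals $1-\beta$. This tends to α.

Part (c) is immediate when $\rho=\infty$. Otherwise Hölder's inequality gives $m(p)^{1/p}/m(1)\ge\rho^{1/p-1}\ge\rho^{-1/2}$. Equality throughout would need $p=2$ and $\beta=0$, but then $\bar p=\alpha<2$.

For (d), apply Lemma 5 with $H=\mathbf 1\{D\le D_0\}$ and $p=2$. Here $\mathbb E(\theta^*H)^2<\infty$, and $m(1)=m(2)=\mathbb E[N;N\le D_0]$ increases to ρ. ∎

So for $\tau<4$, no power of the degree brings the long-walk score $F_k$ to the Kesten–Stigum threshold, while ignoring hubs does. For $\tau\le3$, ignoring hubs detects every $\lambda>0$.

## 6 Conclusion and Continuation

Path counts and landing probabilities are not interchangeable in the sparse DCSBM. When $\tau\ge4$, path counts reach the Kesten–Stigum threshold. When $\tau\le3$, no classifier detects communities from them as seeds become rare, although the random walk succeeds once λ exceeds a constant multiple of $d^{-1/2}$.

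Several cases remain open. I have not treated the critical values $\lambda=\lambda_*$ and $\lambda=\lambda_c(\beta)$, or the critical exponent $\beta=3-\tau$ when $\tau<3$. The converse in Theorem 4 covers the scores $F_k$, and I do not know whether combining many lengths can beat $\lambda_c(\beta)$ when $\beta>0$. Theorem 2 uses finite precision, and its conclusion may fail for exact integer counts of very long paths.
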